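# A Direct Convergence Proof for the Dynamic Alternating Direction Method of Multipliers with Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Cohen, Hallak and Teboulle for a linearized alternating direction method of multipliers, applied to nonsmooth nonconvex problems with nonlinear equality constraints. The proof rests on two estimates for the ordinary Lagrangian. It needs no Lyapunov function, no subdifferential calculus and no abstract convergence theorem. The only Łojasiewicz-type bound required is derived in one paragraph from textbook semi-algebraic geometry. All conclusions of the original theorem are obtained, for a larger set of parameters.

**Keywords** Alternating direction method of multipliers · Nonconvex and nonsmooth minimization · Semi-algebraic functions · Global convergence

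**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

Nonconvex models with coupling constraints are common in learning, control and signal processing, and the alternating direction method of multipliers (ADMM) is a standard way to solve them. The main obstacle in its analysis is that each multiplier update increases the augmented Lagrangian. Convergence results for linear constraints can be found in [8,17], and a general theory for nonlinear composite models in [6].

Cohen, Hallak and Teboulle [9] introduced a linearized scheme, called DAM, for constraints of the form $F(u)=Gv$. Their main result [9, Theorem 4.2] says that a bounded DAM sequence clusters only at critical points of the Lagrangian, and has finite length when the data are semi-algebraic. The proof adds a fourth block of variables and tunes a Lyapunov function on the enlarged space. It verifies a decrease condition, a subgradient bound and a continuity condition for that function. It then quotes the abstract convergence theorems of [5,7] (see also [1]) and the nonsmooth Kurdyka–Łojasiewicz (KL) inequality [3,4]. Finally, it transfers critical points and values back to the Lagrangian.

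Later work treats several blocks and inertia [13,14]. An inexact variant is analyzed in [11], again through a Lyapunov function and the KL property. For linear coupling with two nonsmooth blocks, the recent paper [18] combines a Lyapunov function with a cumulative bound on the dual ascent, and imposes the KL property on the original objective. A general KL framework for methods without descent appears in [19].

Our observation is that no monotone merit function has to be constructed. Two estimates for the ordinary Lagrangian suffice. The first bounds the sum of squared steps over an arbitrary range of iterations. The second is a quadratic lower bound at each iterate. Its limit shows both that cluster points are critical and that they share one Lagrangian value. Differentiating it along a curve gives a bound of Łojasiewicz type, and finite length follows by comparison with an integral. The argument thus replaces both the analysis in [9, Sect. 4] and the convergence theory quoted there.

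The ingredients have precedents. The one-step computations in Lemmas 4.1 and 4.2 are standard for nonconvex ADMM [9,17], and we prove them in full. Deducing finite length from a bound on the tails of a sum of squares is the discrete form of a device used by Feireisl and Simondon [12] for parabolic equations. Lemma 4.3 is a special case of the nonsmooth Łojasiewicz inequality. Its proof uses Kurdyka's curve argument [15] and the subgradient-free viewpoint of Lewis and Tian [16]. The contribution here is the reduction of the whole theorem to the two estimates.

Section 2 states the model and Sect. 3 the method. Section 4 contains the proof, and Sect. 5 concludes. Appendix A lists the three classical facts about semi-algebraic sets that we use.

**Notation.** Norms are Euclidean, and $\partial$ denotes the limiting subdifferential [20]. For any sequence, $\Delta x^k:=x^k-x^{k-1}$.

## 2 Problem Formulation and Mathematical Preliminaries

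The model of [9] is

$$\min_{u\in\mathbb R^n,\ v\in\mathbb R^m}\{f(u)+g(u)+h(v):\ F(u)=Gv\},\tag{M}$$

with the following hypotheses:

- $f:\mathbb R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and bounded below;
- $g:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^q$ are differentiable, and $\nabla g$, $\nabla F$ are locally Lipschitz;
- $h:\mathbb R^m\to\mathbb R$ is differentiable, and $\nabla h$ is Lipschitz with constant $L_h>0$;
- $G\in\mathbb R^{q\times m}$ satisfies $\lambda:=\lambda_{\min}(GG^T)>0$.

For $\omega=(u,v,y)\in\mathbb R^{n+m+q}$, the Lagrangian and its smooth part are

$$\mathcal L(\omega):=f(u)+S(\omega),\qquad S(\omega):=g(u)+h(v)+\langle y,F(u)-Gv\rangle .$$

Given $\rho>0$, the augmented Lagrangian is $\mathcal L_\rho(\omega):=f(u)+h(v)+\varphi(\omega)$, where

$$\varphi(\omega):=g(u)+\langle y,F(u)-Gv\rangle+\frac\rho2\|F(u)-Gv\|^2 .$$

Let $\operatorname{crit}\mathcal L:=\{\omega:0\in\partial\mathcal L(\omega)\}$. All we need to know about $\partial$ is that it contains the Fréchet subgradients. In particular, if $\mathcal L(\bar\omega)$ is finite and $M>0$, then

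$$\mathcal L(\bar\omega)\le\mathcal L(\omega)+M\|\omega-\bar\omega\|^2\ \text{ for all $\omega$ near }\bar\omega\quad\Longrightarrow\quad\bar\omega\in\operatorname{crit}\mathcal L.\tag{2.1}$$

We also use the descent lemma: if $\nabla\phi$ is $L$-Lipschitz on a convex set containing $x$ and $z$, then $|\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle|\le\frac L2\|z-x\|^2$.

## 3 The Dynamic Alternating Direction Method of Multipliers

Write $\omega^k=(u^k,v^k,y^k)$ for the iterates.

**Algorithm 1** (DAM [9]) Fix $\omega^0$ and $\rho,\theta>0$. For $k=1,2,\dots$, choose $\sigma_k>0$ and compute

$$u^{k}\in\operatorname*{argmin}_u\Big\{f(u)+\langle\nabla_u\varphi(\omega^{k-1}),u\rangle+\frac{\sigma_k}2\|u-u^{k-1}\|^2\Big\},\tag{3.1}$$

$$v^{k}=\operatorname*{argmin}_v\Big\{\varphi(u^k,v,y^{k-1})+\langle\nabla h(v^{k-1}),v\rangle+\frac\theta2\|v-v^{k-1}\|^2\Big\},\tag{3.2}$$

$$y^k=y^{k-1}+\rho\,(F(u^k)-Gv^k).\tag{3.3}$$

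**Remark 3.1** (On the $u$-update) Since $f$ is proper, $f(u^k)$ is finite for $k\ge1$. Expanding the square around $u^k$ turns (3.1) into

$$f(u^k)\le f(u)+\langle\nabla_u\varphi(\omega^{k-1})+\sigma_k\Delta u^k,\,u-u^k\rangle+\frac{\sigma_k}2\|u-u^k\|^2\qquad\forall u\in\mathbb R^n.\tag{3.4}$$

**Remark 3.2** (On the $v$-update) The gradient of the objective in (3.2) vanishes at $v^k$. By (3.3), this reads

$$G^Ty^k=\nabla h(v^{k-1})+\theta\,\Delta v^k\qquad\forall k\ge1.\tag{3.5}$$

## 4 Convergence Analysis of DAM

### 4.1 Preliminaries

The two assumptions on the proximal parameters are those of [9].

**Assumption A** There is $\nu>0$ such that, for all $k\ge2$,

$$\varphi(u^k,v^{k-1},y^{k-1})-\varphi(\omega^{k-1})-\langle\nabla_u\varphi(\omega^{k-1}),\Delta u^k\rangle\le\frac{\sigma_k-\nu}2\|\Delta u^k\|^2 .$$

**Assumption B** $\bar\sigma:=\sup_{k\ge1}\sigma_k<\infty$.

Of $\rho$ and $\theta$ we require only that

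$$\delta:=\theta-\frac{L_h}2-\frac\gamma\rho>0,\qquad\text{where }\ \gamma:=\frac{(2\theta+L_h)^2}{\lambda}.\tag{4.1}$$

**Remark 4.1** (On the parameters) The choice in [9] is $\rho=4\eta L_h/\lambda$ and $\theta=(\eta-1)L_h/2$, with $\eta>2+\sqrt5$. It gives $\delta=(\eta-4)L_h/4$. Hence (4.1) covers that choice, and in fact every $\eta>4$.

Throughout, $s_k:=\|\Delta\omega^k\|$ denotes the length of the $k$-th step.

### 4.2 Two Estimates for the Lagrangian

The first estimate weighs the total dual ascent against the total primal descent.

**Lemma 4.1** *(Sum of squared steps) Under Assumption A and (4.1), there are $c,C>0$ such that*

$$c\sum_{j=k}^Ns_j^2\le\mathcal L(\omega^k)-\mathcal L(\omega^N)+Cs_k^2\qquad\forall N>k\ge1.\tag{4.2}$$

*Proof* We follow $\mathcal L_\rho$ through iteration $j\ge2$.

- The $u$-update lowers it by at least $\frac\nu2\|\Delta u^j\|^2$, by Assumption A and (3.4) at $u=u^{j-1}$.
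- The $v$-update lowers it by at least $(\theta-\frac{L_h}2)\|\Delta v^j\|^2$. Indeed, the objective in (3.2) is $\theta$-strongly convex, so
$$\varphi(u^j,v^j,y^{j-1})+\langle\nabla h(v^{j-1}),\Delta v^j\rangle+\theta\|\Delta v^j\|^2\le\varphi(u^j,v^{j-1},y^{j-1}),$$
and we add the descent lemma for $h$.
- The $y$-update raises it by exactly $\|\Delta y^j\|^2/\rho$.

Define the following sums, noting that $V$ starts one index earlier:

$$U:=\sum_{j=k+1}^N\|\Delta u^j\|^2,\qquad V:=\sum_{j=k}^N\|\Delta v^j\|^2,\qquad Y:=\sum_{j=k+1}^N\|\Delta y^j\|^2 .$$

Add the three changes over $j=k+1,\dots,N$. Since $\mathcal L_\rho(\omega^j)=\mathcal L(\omega^j)+\|\Delta y^j\|^2/(2\rho)$ for $j\ge1$, we get

$$\frac\nu2U+\Big(\theta-\frac{L_h}2\Big)V-\frac Y\rho\le\mathcal L(\omega^k)-\mathcal L(\omega^N)+\Big(\theta+\frac1{2\rho}\Big)s_k^2.\tag{4.3}$$

Subtracting two consecutive instances of (3.5) gives

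$$\sqrt\lambda\,\|\Delta y^j\|\le\|G^T\Delta y^j\|\le\theta\|\Delta v^j\|+(\theta+L_h)\|\Delta v^{j-1}\|\qquad\forall j\ge2,$$

so $Y\le\gamma V$ by the triangle inequality in $\ell^2$. The left side of (4.3) is therefore at least $\frac\nu2U+\delta V$, while $\sum_{j=k}^Ns_j^2\le s_k^2+U+(1+\gamma)V$. This proves (4.2) with $c=\min\{\frac\nu2,\frac\delta{1+\gamma}\}$ and $C=c+\theta+\frac1{2\rho}$. □

**Lemma 4.2** *(Quadratic lower bound) Let Assumption B hold and let $\{\omega^k\}$ be bounded. Put $K:=[-R,R]^{n+m+q}$, where $R>\sup_{k\ge0}\|\omega^k\|$. Then there is $M>0$ such that*

$$\mathcal L(\omega^k)\le\mathcal L(\omega)+M\big(s_k\|\omega-\omega^k\|+\|\omega-\omega^k\|^2\big)\qquad\forall\omega\in K,\ k\ge1.\tag{4.4}$$

*Proof* The maps $\nabla S$ and $\nabla_u\varphi$ are built from locally Lipschitz maps by sums and products. They therefore have a common Lipschitz constant $L_K$ on the cube $K$, which contains every $\omega^k$ and every $(u^k,v^k,y^{k-1})$. Adding the descent lemma for $S$ to (3.4) yields

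$$\mathcal L(\omega^k)\le\mathcal L(\omega)-\langle\xi^k,\omega-\omega^k\rangle+\frac{L_K+\bar\sigma}2\|\omega-\omega^k\|^2\qquad\forall\omega\in K,$$

where $\xi^k:=\nabla S(\omega^k)-(\nabla_u\varphi(\omega^{k-1})+\sigma_k\Delta u^k,\,0,\,0)$. By (3.3), $\nabla_uS(\omega^k)=\nabla_u\varphi(u^k,v^k,y^{k-1})$. Using also (3.5), we find

$$\xi^k=\begin{pmatrix}\nabla_u\varphi(u^k,v^k,y^{k-1})-\nabla_u\varphi(\omega^{k-1})-\sigma_k\Delta u^k\\ \nabla h(v^k)-\nabla h(v^{k-1})-\theta\,\Delta v^k\\ \Delta y^k/\rho\end{pmatrix}.$$

Hence $\|\xi^k\|\le Ms_k$ with $M:=L_K+\bar\sigma+L_h+\theta+1/\rho$, and (4.4) follows. □

### 4.3 The Value Gap and Convergence Guarantees

For a semi-algebraic function, an inequality of the form (4.4) forces small values to be bounded by a power of the step length greater than one.

**Lemma 4.3** *(Value gap) Let $D\subset\mathbb R^d$ be bounded, let $\Gamma:D\to\mathbb R$ be semi-algebraic, and let $M>0$. Denote by $P$ the set of pairs $(x,s)\in D\times[0,\infty)$ such that*

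$$\Gamma(x)-\Gamma(z)\le M\big(s\|z-x\|+\|z-x\|^2\big)\qquad\forall z\in D.\tag{4.5}$$

*Then there are $\varepsilon,B>0$ and $p\in(1,2]$ such that $\Gamma(x)\le Bs^p$ whenever $(x,s)\in P$ and $\Gamma(x)<\varepsilon$.*

*Proof* By Proposition A.1(i), $P$ is semi-algebraic and $\{\Gamma(x):(x,s)\in P\}$ is a finite union of points and intervals. For small $\varepsilon$, this union either misses $(0,\varepsilon)$, and the claim is trivial, or contains it. In the second case,

$$\mu(t):=\inf\{s:\ (x,s)\in P,\ \Gamma(x)=t\}$$

is finite and semi-algebraic on $(0,\varepsilon)$. Proposition A.1(ii) provides a semi-algebraic curve $(x(t),s(t))\in P$ with $\Gamma(x(t))=t$ and $s(t)\le\mu(t)+t$. As $x(\cdot)$ is bounded, Proposition A.1(iii) gives $b>0$ and $p\in(1,2]$ with $\|x'(t)\|\le bt^{-1/p}$ for small $t$. Apply (4.5) to $(x(t),s(t))$ with $z=x(t-\tau)$. The left side equals $\tau$, so dividing by $\tau$ and letting $\tau\downarrow0$ gives

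$$1\le Ms(t)\|x'(t)\|\le Mb\,\mu(t)\,t^{-1/p}+Mb\,t^{1-1/p}.$$

After reducing $\varepsilon$, the last term is at most $1/2$, so $t\le(2Mb\,\mu(t))^p$ on $(0,\varepsilon)$. By the definition of $\mu$, the claim holds with $B=(2Mb)^p$. □

By Remark 4.1, the next theorem contains [9, Theorem 4.2].

**Theorem 4.1** *(Subsequence and global convergence) Let $\{\omega^k\}$ be a bounded sequence generated by Algorithm 1 under Assumptions A and B and condition (4.1).*

*(i) Its set $\Omega$ of cluster points is nonempty and compact, and $\operatorname{dist}(\omega^k,\Omega)\to0$. Moreover, $\Omega\subset\operatorname{crit}\mathcal L$, and $\mathcal L$ takes a single finite value on $\Omega$.*

*(ii) If $f,g,h$ and $F$ are semi-algebraic, then $\sum_k\|\omega^{k+1}-\omega^k\|<\infty$, and $\omega^k$ converges to a point of $\operatorname{crit}\mathcal L$.*

*Proof* (i) The first sentence holds for every bounded sequence. Let $K$ and $M$ be as in Lemma 4.2. Since $\mathcal L$ is bounded below on $K$, inequality (4.2) with $k=1$ shows that $\sum_js_j^2<\infty$ and that $\{\mathcal L(\omega^N)\}$ is bounded. In particular, $s_k\to0$. Letting first $N\to\infty$ and then $k\to\infty$ in (4.2) gives $\limsup_N\mathcal L(\omega^N)\le\liminf_k\mathcal L(\omega^k)$. Thus $\mathcal L(\omega^k)$ has a finite limit $\ell$.

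Let $\bar\omega\in\Omega$, and note that $\bar\omega$ is interior to $K$. Passing to the limit in (4.4) along a subsequence tending to $\bar\omega$ yields

$$\ell\le\mathcal L(\omega)+M\|\omega-\bar\omega\|^2\qquad\forall\omega\in K.$$

The choice $\omega=\bar\omega$ gives $\ell\le\mathcal L(\bar\omega)$, and lower semicontinuity gives the reverse inequality. So $\mathcal L(\bar\omega)=\ell$, and $\bar\omega\in\operatorname{crit}\mathcal L$ by (2.1).

(ii) Apply Lemma 4.3 to the semi-algebraic function $\Gamma=\mathcal L-\ell$ on $D=K\cap\operatorname{dom}\mathcal L$. By (4.4), every pair $(\omega^k,s_k)$ lies in $P$. Put $T_k:=\sum_{j\ge k}s_j^2$ and let $N\to\infty$ in (4.2). Since $\Gamma(\omega^k)\to0$ and $s_k\to0$, there is $k_0$ such that

$$c\,T_k\le\Gamma(\omega^k)+Cs_k^2\le(B+C)\,s_k^p\qquad\forall k\ge k_0.$$

That is, $T_k^{1/p}\le\kappa s_k$ with $\kappa:=((B+C)/c)^{1/p}$. If $k\ge k_0$ and $s_k>0$, then

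$$s_k=\frac{T_k-T_{k+1}}{s_k}\le\kappa\,\frac{T_k-T_{k+1}}{T_k^{1/p}}\le\kappa\int_{T_{k+1}}^{T_k}t^{-1/p}\,dt .$$

Summing, and using $p>1$, we obtain

$$\sum_{k\ge k_0}s_k\le\kappa\int_0^{T_{k_0}}t^{-1/p}\,dt<\infty .$$

Hence $\{\omega^k\}$ is a Cauchy sequence, and its limit is critical by (i). □

## 5 Concluding Remarks

The algorithm enters the proof of Theorem 4.1 only through (4.2) and (4.4). The same argument therefore applies to any bounded sequence that satisfies these two inequalities for a proper lsc function, assumed semi-algebraic for part (ii). The term $Cs_k^2$ in (4.2) is the price of working without a Lyapunov function. It is harmless because the bound $Bs_k^p$ on the value gap, with $p\le2$, already dominates it up to a constant. The proof also shows that cluster points are critical in the stronger, Fréchet sense. We do not claim that condition (4.1) is sharp.

## Appendix A: Semi-algebraic Sets and Curves

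A subset of $\mathbb R^d$ is *semi-algebraic* if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities. In $\mathbb R$, these sets are the finite unions of points and intervals. A map is semi-algebraic if its graph is; for an extended-valued function, the graph is taken over its domain.

**Proposition A.1** *(Classical facts)*

*(i) (Tarski–Seidenberg [2, Sect. 2.2]) A set defined from semi-algebraic sets and maps by finitely many Boolean operations and quantifiers over real variables is semi-algebraic.*

*(ii) (Semi-algebraic choice [10, Chap. 6, Sect. 1]) If $Q\subset(0,\varepsilon)\times\mathbb R^d$ is semi-algebraic and projects onto $(0,\varepsilon)$, then $Q$ contains the graph of a semi-algebraic map $(0,\varepsilon)\to\mathbb R^d$.*

*(iii) (Puiseux expansion; see, e.g., [3, Sect. 2]) If $x:(0,\varepsilon)\to\mathbb R^d$ is bounded and semi-algebraic, then for some integer $r\ge2$ and all small $t>0$ it is given by a convergent series $x(t)=\sum_{i\ge0}a_it^{i/r}$. In particular, $x$ is differentiable for small $t>0$, and $\|x'(t)\|=O(t^{-1/p})$ with $p=r/(r-1)\in(1,2]$.*
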